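\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\up}{\overline{P}}
\newcommand{\lo}{\underline{P}}

\title{The Road Not Taken: Bounds for an Oracle's Course of Time-Varying Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic treatment regime that is optimal on average need not be the best one for a given patient. Recent work bounds the outcome attained by an oracle who knows how each patient would respond to every sequence of treatments. We ask what the oracle would \emph{do}: which treatments it would give, which intermediate states its patients would pass through, and how often it would overrule a given regime. For any event concerning the oracle's course of treatment, we obtain sharp bounds from two coupled backward recursions in the history and one scalar threshold. The result allows any finite number of decision times and treatments, arbitrary covariates, and discrete or continuous outcomes. It yields sharp bounds on the fraction of patients whom a regime leaves a given margin short of their best attainable outcome, and a recursion that minimizes the upper bound over regimes. We also determine the full identified set for the distribution of the oracle's course. A candidate distribution belongs to it if and only if no comparison with a single implementable regime refutes it.
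\end{abstract}

\section{Introduction}

Patients with chronic illnesses often pass through several treatments, each chosen in light of how the last one went. A sequentially randomized trial identifies the dynamic treatment regime (DTR) with the best average outcome \citep{murphy2003,robins2004}, but some patients would have fared better on another path. \citet{shahn2026} measures this shortfall with an oracle who knows all of a patient's potential outcomes and picks the best. That paper gives sharp bounds on the mean and the cumulative distribution function (CDF) of the oracle's outcome. They describe how well the oracle does, but not how it gets there. The oracle might agree with the optimal DTR for nearly everyone and rescue a few, or overrule it for most patients and gain little each time. A drug that the optimal DTR never prescribes might be useless, or might be the only route to the best outcome for many.

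Questions of this kind have been studied for point exposures. With two treatments, sharp bounds on the distribution of the individual effect follow from \citet{makarov1982} and \citet{ruschendorf1982}; see \citet{fan2010}, and \citet{huang2017} and \citet{lu2018} for ordinal outcomes. With more treatments, \citet{kawakami2025} bound the probability that a given one is best, and note that their bounds are not sharp. For identically distributed variables, \citet{rychlik1994} describes all possible distributions of the maximum, and \citet{cattaneo2025} sharply bound the probability that it falls in an interval. \citet{meilijson1991} studies which coordinate is largest under certain extremal couplings. Discrete problems can also be solved numerically, by linear programming over response types \citep{balke1997} or multi-marginal optimal transport \citep{gao2024}, but the number of response types is doubly exponential in the number of decision times.

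We give three results for time-varying treatments. Theorem~\ref{thm:event} sharply bounds the probability of \emph{any} event defined by the oracle's treatments, intermediate covariates and outcome. It contains the bounds of Shahn and of Makarov as special cases. Theorem~\ref{thm:regret} sharply bounds the distribution of individual regret under any DTR and minimizes the worst case over DTRs. Theorem~\ref{thm:set} characterizes every distribution that the oracle's course can have. To our knowledge, none of these was available beyond a single decision time.

For a concrete case, take the bipolar depression trial that motivates \citet{shahn2026}, in which patients start one of four drugs and those who do not remit are randomized to another. Suppose the outcome is a symptom score. For what share of patients does the best path involve a switch? For what share does it involve a particular drug? What share would finish at least five points better on some other path than under the recommended regime? Each question compares outcomes within a patient, so bounds on the CDF of the oracle's outcome do not settle it.

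\section{Setting}

There are $T$ decision times $t=0,\ldots,T-1$. Histories evolve as $H_0=L_0$ and $H_{t+1}=(H_t,A_t,L_{t+1})$. The covariates $L_t$ take values in standard Borel spaces, and the treatment $A_t$ lies in a finite set $\cA$. (If the menu depends on history, all sums and maxima below run over the treatments on offer.) We call a complete history $H_T$ a \emph{course}. The outcome is $Y=y(H_T)$ for a bounded function $y$, with larger values preferred. A DTR $d\in\cD$ assigns treatment $d_t(H_t)$ at time $t$. All sets and functions are measurable.

Fix a version $P_t(\cdot\mid h,a)$ of the observed distribution of $H_{t+1}$ given $H_t=h$ and $A_t=a$, and write $\E(\cdot\mid h,a)$ for the corresponding expectation. Let $P_d$ be the g-formula distribution of the course under $d$, and $P_{\bar a}$ the one under the fixed sequence $\bar a\in\cA^T$.

\paragraph{Compatible distributions}
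A patient's \emph{response type} is the family of counterfactual courses $\{H_T(\bar a):\bar a\in\cA^T\}$, in which $H_t(\bar a)$ depends only on $a_0,\ldots,a_{t-1}$. As in \citet{shahn2026}, we assume consistency, positivity, strong sequential exchangeability and a finest fully randomized causally interpreted structured tree graph (FFRCISTG) model \citep{robins1986,richardson2013}. These imply
\begin{equation}
H_T(\bar a)\sim P_{\bar a}\qquad\text{for every }\bar a,
\label{eq:compatible}
\end{equation}
and hence $H_T(d)\sim P_d$ for every $d$. Call a distribution of response types \emph{compatible} if it satisfies \eqref{eq:compatible}. The assumptions impose nothing further. Indeed, draw a response type from any compatible distribution, and assign each $A_t$ from the observed propensity $\pi_t(\cdot\mid H_t)$ using fresh random numbers. The resulting model satisfies the assumptions and reproduces the distribution of the observed data.

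\paragraph{The oracle's course}
Any DTR leads a given patient along one treatment sequence, so the oracle's outcome is
\[
M=\sup_{d\in\cD}Y(d)=\max_{\bar a}Y(\bar a).
\]
A \emph{best course} is one of the patient's courses $H_T(\bar a)$ with outcome $M$. An \emph{oracle course} $H^*$ is any random selection of a best course. Ties may be broken in any way. Our object of study is the distribution of $H^*$.

\section{Bounds for events along the oracle's course}\label{sec:event}

Let $E$ be a set of courses, such as those that use a given drug, involve a switch, or agree with a given DTR. We define two functions of the history and a threshold $x\in\mathbb R$. Start from
\[
v_T^+(h,x)=\I\{h\in E,\ y(h)>x\},\qquad
v_T^-(h,x)=\I\{h\notin E,\ y(h)>x\}.
\]
For $t=T-1,\ldots,0$, put
\begin{align}
q_t^\pm(h,a,x)&=\E\{v_{t+1}^\pm(H_{t+1},x)\mid h,a\},\label{eq:q}\\
v_t^-(h,x)&=\sup_{z\ge x}\ \max_{a}\Big\{q_t^-(h,a,z)-\sum_{b\ne a}q_t^+(h,b,z)\Big\},\label{eq:vminus}\\
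v_t^+(h,x)&=\min\Big\{1-v_t^-(h,-\infty),\ \sum_a q_t^+(h,a,x)\Big\}.\label{eq:vplus}
\end{align}
All functions of a threshold in this paper are constant on either side of a bounded interval, and their values at $\pm\infty$ are those constants. Finally, let
\[
\up(E)=\E\{v_0^+(H_0,-\infty)\},\qquad \lo(E)=1-\up(E^c),
\]
where $\up(E^c)$ comes from running the recursion for the complement of $E$.

\begin{theorem}[Sharp bounds for any event]\label{thm:event}
The values of $\Prb(H^*\in E)$, over all compatible distributions and oracle courses, form exactly the interval
\[
[\lo(E),\up(E)].
\]
Moreover, for every $x$,
\begin{equation}
\Prb(H^*\in E,\ M>x)\le \E\{v_0^+(H_0,x)\},\qquad
\Prb(H^*\notin E,\ M>x)\ge \E\{v_0^-(H_0,x)\},
\label{eq:joint}
\end{equation}
and a single compatible distribution and oracle course give equality in both for all $x$.
\end{theorem}

When ties are possible, $\up(E)$ is the largest probability that some best course lies in $E$, and $\lo(E)$ is the smallest probability that all best courses do.

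Appendix B gives the proof. The idea is as follows. Suppose that the best outcome available after treatment $a$ exceeds $z$ and can only be reached outside $E$. Then the oracle ends outside $E$, unless another treatment $b$ has a best course in $E$ with outcome above $z$. Subtracting the chances of these exceptions gives \eqref{eq:vminus}, and \eqref{eq:vplus} is a union bound capped by the probability that remains. The difficulty is sharpness, because the arrangement of counterfactuals within a branch that most favors $E$ could depend on what the branch is competing against. We show that it does not. One arrangement is most favorable at every threshold at once, and this property is preserved when branches are joined.

Several known bounds are special cases. If $E$ contains every course, then $v^-=0$ and \eqref{eq:vplus} is the upper recursion of \citet{shahn2026}, which extends the bound of \citet{lai1976}. If $E$ is empty, then $v^+=0$ and \eqref{eq:vminus} is Shahn's lower recursion. For general $E$ the two recursions feed into each other. If $T=1$, there are no covariates, and $S_a(z)=\Prb\{Y(a)>z\}$, the probability that the oracle gives treatment $a$ ranges over
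\[
\Big[\ \sup_z\Big\{S_a(z)-\sum_{b\ne a}S_b(z)\Big\},\quad 1-\max_{b\ne a}\sup_z\{S_b(z)-S_a(z)\}\ \Big].
\]
With two treatments these are Makarov's bounds. With more, the upper endpoint is that of \citet{kawakami2025}, and the lower endpoint sharpens theirs.

To estimate the bounds, one can fit the regressions \eqref{eq:q} backward in time on a grid of thresholds. The resulting estimator is not smooth, but the bound has a second form that is convenient for inference. Let $\mu=\sum_{\bar a}P_{\bar a}$, so that for any set $W$ of courses
\[
\mu(W)=\E\bigg\{\frac{\I(H_T\in W)}{\prod_t\pi_t(A_t\mid H_t)}\bigg\}.
\]
Call $W$ a \emph{witness} for $E$ if every response type with a best course in $E$ has some course in $W$.

\begin{proposition}[The sharp bound is a union bound]\label{prop:witness}
$\up(E)=\inf\{\mu(W):W\text{ is a witness for }E\}$.
\end{proposition}

The proof builds a witness from any rule for choosing the optimizers in \eqref{eq:vminus}--\eqref{eq:vplus}, whether or not the rule chooses well. This permits the sample splitting strategy that \citet{ji2023} use for point exposures. In a trial with known propensities, build $W$ from regressions fitted to part of the data. Let $\hat\mu$ be the inverse probability weighted estimate of $\mu(W)$ from the remaining $n$ independent patients. If the weights are at most $\kappa$, Hoeffding's inequality gives
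\[
\up(E)\le\hat\mu+\kappa\sqrt{\log(1/\alpha)/(2n)}
\]
with probability at least $1-\alpha$, even if the regressions are misspecified.

\subsection*{A numerical illustration}

In the hypothetical trial below, patients start on $A$ or $B$. Half of those on $A$ respond early ($R=1$) and continue, and the rest are randomized to $C$ or $D$. The outcome is an integer score.

\begin{center}
\begin{tabular}{cccc}
\toprule
Initial treatment & $R$ & Second treatment & Outcome (probability)\\
\midrule
$A$ & 1 & continue & 2 (.2),\quad 4 (.8)\\
$A$ & 0 & $C$ & 2 (.8),\quad 6 (.2)\\
$A$ & 0 & $D$ & 0 (.5),\quad 5 (.5)\\
$B$ & -- & continue & 1 (.2),\quad 3 (.8)\\
\bottomrule
\end{tabular}
\end{center}

The three regimes $(A,C)$, $(A,D)$ and $B$ have means $3.20$, $3.05$ and $2.60$. For how many patients is the optimal regime $(A,C)$ also individually best? Let $E$ be the set of courses that agree with it. Among nonresponders, $v_1^-(x)=.3$ for $x<5$, while $v_1^+(x)=.7$ for $x<2$ and $v_1^+(x)=.2$ for $2\le x<6$. At baseline $q_0^+(B,x)=0$, and the other quantities are
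\[
\begin{array}{ccccccc}
\toprule
x & <1 & 1 & 2 & 3 & 4 & 5\\
\midrule
q_0^+(A,x) & .85 & .85 & .50 & .50 & .10 & .10\\
q_0^-(A,x) & .15 & .15 & .15 & .15 & .15 & 0\\
q_0^-(B,x) & 1 & .80 & .80 & 0 & 0 & 0\\
v_0^-(x) & .30 & .30 & .30 & .15 & .15 & 0\\
v_0^+(x) & .70 & .70 & .50 & .50 & .10 & .10\\
\bottomrule
\end{array}
\]
Thus $\up(E)=.70$. The recursion for $E^c$ gives $\up(E^c)=.50$. The oracle therefore follows the optimal regime for between $50\%$ and $70\%$ of patients. Applying Makarov's bounds to the outcome under that regime and the two edges of Shahn's CDF band gives only $15\%$ to $70\%$.

\section{Bounds for individual regret}\label{sec:regret}

The \emph{regret} of a patient under $d$ is $\Delta(d)=M-Y(d)$. Bounds on its mean follow from bounds on $\E(M)$, but its distribution depends on how $M$ and $Y(d)$ are associated.

Theorem~\ref{thm:event} accommodates a margin $\delta$ if we replace $y(h)$ by $y(h)-\delta\,\I(h\in E)$. It then bounds the probability that a patient's best outcome within $E$ beats their best outcome outside $E$ by that margin. Taking $E$ to be the courses that use a new drug bounds the fraction of patients whose best attainable outcome the drug would materially improve. Taking $E$ to be the courses that depart from $d$ bounds the distribution of regret, and in this case the recursions simplify.

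Let $S_t^\pm$ denote Shahn's bounds on the probability that an outcome above $x$ is attainable after treatment $a$ at history $h$. That is, $S_{T-1}^\pm(h,a,x)=\Prb(Y>x\mid h,a)$ and
\begin{align*}
S_t^-(h,a,x)&=\E\Big\{\max_b S_{t+1}^-(H_{t+1},b,x)\,\Big|\,h,a\Big\},\\
S_t^+(h,a,x)&=\E\Big[\min\Big\{1,\sum_b S_{t+1}^+(H_{t+1},b,x)\Big\}\,\Big|\,h,a\Big].
\end{align*}
For the upper bound, start from $w_T^d(h,x)=w_T^*(h,x)=\I\{y(h)\le x\}$ and put
\begin{align}
w_t^d(h,x)&=\inf_{z\ge x}\Big[\E\{w_{t+1}^d(H_{t+1},z)\mid h,d_t(h)\}+\sum_{b\ne d_t(h)}S_t^+(h,b,z+\delta)\Big],\label{eq:wd}\\
w_t^*(h,x)&=\inf_{z\ge x}\min_a\Big[\E\{w_{t+1}^*(H_{t+1},z)\mid h,a\}+\sum_{b\ne a}S_t^+(h,b,z+\delta)\Big].\label{eq:wstar}
\end{align}
For the lower bound, start from $\ell_T=0$ and $u_T(h,x)=\I\{y(h)>x\}$. Write $\bar\ell_t(h,x)$ and $\bar u_t(h,x)$ for the expectations of $\ell_{t+1}(H_{t+1},x)$ and $u_{t+1}(H_{t+1},x)$ given $(h,d_t(h))$, and put
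\begin{align}
\ell_t(h,x)&=\max\Big[\bar\ell_t(h,x),\ \sup_{z\ge x}\max_{b\ne d_t(h)}\{S_t^-(h,b,z+\delta)-\bar u_t(h,z)\}\Big],\label{eq:ell}\\
u_t(h,x)&=\min\{1-\ell_t(h,-\infty),\ \bar u_t(h,x)\}.\label{eq:u}
\end{align}

\begin{theorem}[Sharp bounds for regret]\label{thm:regret}
For every $d\in\cD$, with the minimum and maximum taken over compatible distributions,
\begin{align*}
\min\Prb\{\Delta(d)>\delta\}&=\E\{\ell_0(H_0,-\infty)\}\qquad(\delta\ge0),\\
\max\Prb\{\Delta(d)\ge\delta\}&=\E\{w_0^d(H_0,-\infty)\}\qquad(\delta>0).
\end{align*}
Furthermore, for $\delta>0$,
\[
\inf_{d\in\cD}\ \max\Prb\{\Delta(d)\ge\delta\}=\E\{w_0^*(H_0,-\infty)\}.
\]
\end{theorem}

The remaining two extremes are limits of these. Interchanging suprema shows that $\sup\Prb\{\Delta(d)>\delta\}$ is the limit of the upper bound at margins $\delta'\downarrow\delta$. Likewise, for $\delta>0$, $\inf\Prb\{\Delta(d)\ge\delta\}$ is the limit of the lower bound at $\delta'\uparrow\delta$.

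The proof is in Appendix C. To read \eqref{eq:wd}, think of conceding every patient who finishes at or below $z$. Anyone else with regret at least $\delta$ must have passed up a branch containing an outcome above $z+\delta$. The threshold may be raised as information arrives. It may not be lowered, because the branches already passed up were assessed against it.

A minimax regime is obtained by running \eqref{eq:wstar} forward. Begin with $x=-\infty$, choose a minimizing pair $(a,z)$, give treatment $a$, and carry $z$ to the next decision as the new $x$. The threshold is a function of observed history, so this is an implementable DTR. Minimizers exist when $Y$ takes finitely many values, and near-minimizers give a near-optimal regime in general.

\subsection*{A numerical illustration}

Return to the trial of Section~\ref{sec:event} and let $\delta=1$, so that any shortfall counts. For a nonresponder who arrives with threshold $x<2$, the infimum over $z$ in \eqref{eq:wstar} is $.5$ for $C$ and $.7$ for $D$. For $2\le x<5$, it is $.8$ for $C$ and $.7$ for $D$. At baseline the minimum is attained by $a=A$ and $z=2$, with value
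\[
.5(.2)+.5(.7)+\Prb\{Y(B)>3\}=.45.
\]
The minimax regime is therefore $(A,D)$. It falls short for at most $45\%$ of patients, against worst cases of $50\%$ for $(A,C)$ and $95\%$ for $B$.

Now change the trial so that $B$ always yields a score of 1. The baseline threshold drops to $z=1$, and the minimax regime becomes $(A,C)$, with worst case $25\%$. The right second-line treatment after $A$ thus depends on the first-line treatment that was not given. Dependence on forgone options is familiar from dynamic regret criteria \citep{halpern2016}. Here a single number, the threshold, carries all that must be remembered about them.

\section{Bounds for the complete distribution}\label{sec:set}

Sharp bounds for each event do not by themselves say which distributions are possible, since a candidate might respect every bound and still contradict the data. We now show that this cannot happen for the oracle's course.

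For a course $h$, let $\tau_d(h)$ be the first time at which its treatment differs from the one $d$ recommends, with $\tau_d(h)=T$ if there is no such time. For a function $p$ from courses to $[0,1]$, start from
\[
n_T(h,x)=p(h)\I\{y(h)\le x\},\qquad e_T(h,x)=\{1-p(h)\}\I\{y(h)\le x\},
\]
and put
\begin{gather}
N_t(h,a,x)=\E\{n_{t+1}(H_{t+1},x)\mid h,a\},\qquad
G_t(h,a,x)=\E\{e_{t+1}(H_{t+1},x)\mid h,a\},\notag\\
n_t(h,x)=\sum_aN_t(h,a,x),\qquad
e_t(h,x)=\inf_{z\ge x}\min_a\Big\{G_t(h,a,z)-\sum_{b\ne a}N_t(h,b,z)\Big\}.\label{eq:e}
\end{gather}
Think of $p(h)$ as the probability that the oracle selects course $h$, given that $h$ is among the patient's counterfactual courses.

\begin{theorem}[The identified set]\label{thm:set}
For a probability distribution $\nu$ on courses, the following are equivalent.
\begin{enumerate}
\item[(a)] $\nu$ is the distribution of an oracle course under some compatible distribution.
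\item[(b)] $\nu(E)\le\up(E)$ for every set $E$ of courses.
\item[(c)] For each $d\in\cD$ separately, there is a coupling of $H\sim\nu$ and $H'\sim P_d$ under which the two courses have the same history at time $\tau_d(H)$ and $y(H')\le y(H)$.
\item[(d)] $\nu$ has a density $p\le1$ with respect to $\mu$. For this $p$, almost surely under each $P_{\bar a}$, we have $n_0(H_0,\infty)=1$ and $e_t(H_t,-\infty)\ge0$ for all $t$.
\end{enumerate}
\end{theorem}

Condition (c) is plainly necessary: the oracle's patient has the same history as under $d$ until the oracle departs from $d$, and ends at least as well off. The content of the theorem is that these separate comparisons suffice for a single joint distribution of all the counterfactuals to exist. In the proof (Appendix D), a negative value of $e_t$ produces a DTR that refutes $\nu$. If there is none, $e_t$ specifies how to arrange the outcomes on the branches that the oracle passes up.

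Condition (d) gives sharp bounds on $\E\{g(H^*)\}$ for any $g$, such as the oracle's expected cost or number of switches. Suppose there are finitely many possible histories. Replace the definition of $e_t$ in \eqref{eq:e} by the requirements that $e_t(h,\cdot)$ be nondecreasing and
\[
0\le e_t(h,x)\le G_t(h,a,x)-\sum_{b\ne a}N_t(h,b,x)
\]
for every $a$ and every outcome level $x$. By backward induction, any solution is at most the $e_t$ of \eqref{eq:e}. A solution therefore exists exactly when that $e_t$ is nonnegative. All constraints are now linear in $(p,n,e)$, and their number is of the order of the number of histories times the number of outcome levels. With two treatments, three decisions, no baseline covariate and five-level measurements, there are $1111$ histories, compared with $5^{14}\approx6\times10^9$ response types.

\subsection*{A numerical illustration}

\citet{shahn2026} obtains sharp bounds on $\E(M)$ by integrating the bounds on $\Prb(M>x)$. This shortcut can fail for other features of the oracle's course. In the trial of Section~\ref{sec:event}, let $E_1$ be the courses with outcome 2 and $E_2$ those that use $C$. Theorem~\ref{thm:event} gives
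\[
\up(E_1)=.20,\qquad \up(E_2)=.25,\qquad \up(E_1\cup E_2)=.30,\qquad \up(E_1\cap E_2)=.20.
\]
For $g=\I_{E_1}+\I_{E_2}$, integrating the sharp tail bounds gives $.30+.20=.50$, although $\E\{g(H^*)\}$ cannot exceed $.20+.25=.45$. In particular, $\up$ is not submodular. It is therefore not the capacity functional of a random set, and the equivalence of (a) and (b) is not an instance of the selection theorem of \citet{artstein1983}.

\section{Discussion}

A sequentially randomized trial carries information about what an oracle would prescribe, as well as about what it would achieve. Our results extract all of that information. A positive lower bound for the use of a drug shows that some patients need it to reach their best outcome, even if the optimal DTR never uses it. A small upper bound on the probability of substantial regret shows that few patients could gain much from better prediction.

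Sharpness is relative to the FFRCISTG model. Under added cross-world assumptions the bounds remain valid but may be improvable. The regret bounds are sharp at each margin separately, and we do not claim that one distribution attains them at all margins. The minimax result concerns deterministic regimes, and randomization could lower the worst case further. Like Shahn's bounds, ours can be wide when many treatments have similar outcome distributions.

The confidence limit in Section~\ref{sec:event} requires no smoothness. It is conservative when the fitted witness is poor, and its weights can grow exponentially with the number of decisions. We have not studied efficient inference.

\section*{Appendix}
\subsection*{Appendix A: Preliminaries}

\paragraph{Measurability}
Let $\varphi(h,a,z)$ be bounded, measurable, and right-continuous in $z$. Then $\inf_{z\ge x}\min_a\varphi(h,a,z)$ is right-continuous in $x$. It is unchanged when $z$ is restricted to the rationals, so it is measurable in $(h,x)$. In a fixed enumeration of $\cA\times\mathbb Q$, the first pair $(a,z)$ with $z\ge x$ that comes within $\varepsilon$ of the infimum is also measurable in $(h,x)$. We call it the \emph{$\varepsilon$-optimal choice}. The same holds for suprema. By induction and bounded convergence, these remarks apply to all of our recursions. We also use the standard fact that densities and conditional distributions of finite kernels on standard Borel spaces can be chosen jointly measurable in the parameter \citep[Chapter 1]{kallenberg2017}.

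\paragraph{Subtrees}
A \emph{subtree} at a course is just that course. A subtree at a history $h$ at time $t<T$ consists of one \emph{branch} for each $a\in\cA$, where branch $a$ is a subtree at some history $(h,a,l)$. A response type is a subtree at $H_0$. A random subtree is \emph{compatible at $h$} if its course under each remaining treatment sequence has the g-formula distribution started from $h$. Suppose that, for every $a$, branch $a$ is rooted at $H_{t+1}\sim P_t(\cdot\mid h,a)$ and is conditionally compatible there. Then the subtree is compatible at $h$, however the branches are coupled.

The first lemma supplies the couplings. In it, $J$ is the branch that the oracle selects, and $J=\partial$ means that it selects none of them.

\begin{lemma}[Joining branches]\label{lem:join}
For each $a\in\cA$, let $Q_a=Q_a'+Q_a''$ be a probability measure on a standard Borel space, split into two nonnegative parts. Let $\zeta$ be a bounded real function on that space, and put $N_a(x)=Q_a'(\zeta\le x)$ and $G_a(x)=Q_a''(\zeta\le x)$. Let $e$ be the distribution function of a finite measure on $\mathbb R$. Suppose that
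\[
e(\infty)+\sum_aN_a(\infty)=1,\qquad e(x)+\sum_{b\ne a}N_b(x)\le G_a(x)\quad\text{for all }a,x.
\]
Then there are jointly distributed $(X_a)_{a\in\cA}$, $J\in\cA\cup\{\partial\}$ and $Z\in\mathbb R$ such that
\begin{enumerate}
\item[(i)] $\Prb(X_a\in\cdot\,,J=a)=Q_a'$ and $\Prb(X_a\in\cdot\,,J\ne a)=Q_a''$;
\item[(ii)] almost surely, $\zeta(X_a)\le Z$ for all $a$, with equality when $J=a$;
\item[(iii)] $\Prb(J=\partial,Z\le x)=e(x)$.
\end{enumerate}
If the data depend measurably on a parameter, so does the joint distribution.
\end{lemma}

\begin{proof}
Draw $(J,Z)$ so that (iii) holds and $\Prb(J=a,Z\le x)=N_a(x)$. Fix $a$ and let $\Gamma_a(x)=\Prb(J\ne a,Z\le x)$. By hypothesis $\Gamma_a\le G_a$, and both have total mass $m_a=1-N_a(\infty)$. On $\{J=a\}$, set $Z_a=Z$. On $\{J\ne a\}$, use the quantile coupling
\[
V_a=\Gamma_a(Z-)+U\{\Gamma_a(Z)-\Gamma_a(Z-)\},\qquad Z_a=\inf\{x:G_a(x)\ge V_a\},
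\]
where $U$ is an independent uniform variable. If $m_a>0$, then given $J\ne a$ the variable $V_a$ is uniform on $(0,m_a)$. Hence $\Prb(J\ne a,Z_a\le x)=G_a(x)$. Also $V_a\le\Gamma_a(Z)\le G_a(Z)$, so $Z_a\le Z$. Finally, draw $X_a$ from the conditional distribution given $\zeta=Z_a$, taken under $Q_a'$ if $J=a$ and under $Q_a''$ otherwise. This gives (i) and (ii), and every step is measurable in the parameter.
\end{proof}

The second lemma concerns one step of the main recursion. The survival function of a finite measure $\lambda$ is $x\mapsto\lambda(x,\infty)$.

\begin{lemma}[One step of the recursion]\label{lem:step}
For each $a$, let $q_a^\pm$ be the survival functions of measures $\lambda_a^\pm$ on a bounded interval, with $\lambda_a^++\lambda_a^-$ a probability measure. Define $v^\pm$ from them by \eqref{eq:vminus}--\eqref{eq:vplus}. Then $v^\pm$ are the survival functions of measures $\lambda^\pm\le\sum_a\lambda_a^\pm$, the sum $\lambda^++\lambda^-$ is a probability measure, and
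\begin{equation}
v^+(x)+v^-(x)\ge q_a^+(x)+q_a^-(x)\qquad\text{for all }a,x.
\label{eq:dom}
\end{equation}
\end{lemma}

\begin{proof}
Write $s=\sum_aq_a^+$ and
\[
f=\max_a\Big(q_a^--\sum_{b\ne a}q_b^+\Big)=\max_a(q_a^++q_a^-)-s,\qquad \theta=1-\sup_zf(z).
\]
Then $v^-(x)=\sup_{z\ge x}f(z)$ and $v^+=\min(\theta,s)$. Since $f\le1$ and $f$ vanishes for large $z$, we have $0\le\theta\le1$, and both $v^\pm$ vanish for large $x$.

For $x\le z\le x'$, monotonicity of the $q_b^+$ gives $f(z)\le f(x')+\sum_a\lambda_a^-(x,x']$. Therefore
\[
0\le v^-(x)-v^-(x')\le\sum_a\lambda_a^-(x,x'].
\]
The same inequalities for $v^+$ and the $\lambda_a^+$ are immediate from $v^+=\min(\theta,s)$. So $v^\pm$ are survival functions of measures $\lambda^\pm\le\sum_a\lambda_a^\pm$. Because $1-\theta\ge f(-\infty)=1-s(-\infty)$, the mass of $\lambda^+$ is $\theta$. The mass of $\lambda^-$ is $1-\theta$.

It remains to prove \eqref{eq:dom}. If $s(x)\le\theta$, then $v^+(x)+v^-(x)\ge s(x)+f(x)$, which is the claim. If $s(x)>\theta$, then every $z<x$ satisfies $f(z)\le1-s(x)<1-\theta$. The supremum of $f$ is then unchanged by restricting to $z\ge x$. Hence $v^-(x)=1-\theta$ and $v^+(x)+v^-(x)=1$.
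\end{proof}

\subsection*{Appendix B: Proofs of Theorem~\ref{thm:event} and Proposition~\ref{prop:witness}}

By Lemma~\ref{lem:step} and backward induction, $v_t^\pm(h,\cdot)$ are the survival functions of two measures whose masses sum to one. The same is true of $q_t^\pm(h,a,\cdot)$.

\paragraph{Validity}
For a subtree, let $\Omega^+(x)$ be the event that its largest outcome exceeds $x$ and is attained by some course in $E$. Let $\Omega^-(x)$ be the event that its largest outcome exceeds $x$ and is attained by no course in $E$. Write $\Omega_a^\pm(x)$ for the same events in branch $a$. A best course of the subtree is also best within its own branch. Hence, for every $a$ and $z\ge x$,
\begin{equation}
\Omega_a^-(z)\setminus\bigcup_{b\ne a}\Omega_b^+(z)\subseteq\Omega^-(x),\qquad
\Omega^+(x)\subseteq\bigcup_b\Omega_b^+(x),\qquad
\Omega^+(x)\cap\Omega^-(-\infty)=\emptyset.
\label{eq:incl}
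\end{equation}
Fix a compatible distribution. We claim that for every $\bar a$, $t$ and $x$, the subtree at $H_t(\bar a)$ almost surely satisfies
\[
\Prb\{\Omega^+(x)\mid H_t(\bar a)\}\le v_t^+(H_t(\bar a),x),\qquad
\Prb\{\Omega^-(x)\mid H_t(\bar a)\}\ge v_t^-(H_t(\bar a),x).
\]
Both are equalities at $t=T$. Suppose they hold at $t+1$. By \eqref{eq:compatible} and iterated expectation, the conditional probability of $\Omega_a^+(z)$ given $H_t(\bar a)=h$ is at most $q_t^+(h,a,z)$, and that of $\Omega_a^-(z)$ is at least $q_t^-(h,a,z)$. The first relation in \eqref{eq:incl}, used for all $a$ and all rational $z\ge x$, gives the claim for $v_t^-$. The other two relations then give it for $v_t^+$.

At $t=0$ we have $\{H^*\in E,M>x\}\subseteq\Omega^+(x)$ and $\Omega^-(x)\subseteq\{H^*\notin E,M>x\}$. This proves \eqref{eq:joint}. Taking $x=-\infty$, for both $E$ and $E^c$, gives $\lo(E)\le\Prb(H^*\in E)\le\up(E)$.

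\paragraph{Sharpness}
We construct, measurably in $h$, a distribution $K_t(h)$ for a subtree compatible at $h$ in which one best course is marked. We require that the marked course lie in $E$ and have outcome above $x$ with probability $v_t^+(h,x)$. It must lie outside $E$ and have outcome above $x$ with probability $v_t^-(h,x)$. At $t=T$, mark the only course.

Given $K_{t+1}$, fix $h$ and let $Q_a=\int K_{t+1}(h')P_t(dh'\mid h,a)$. Let $\zeta$ be the outcome of the marked course. Under $Q_a$, let $\lambda_a^+$ be the distribution of $\zeta$ restricted to the event that the mark is in $E$, and $\lambda_a^-$ its distribution restricted to the complement. Their survival functions are $q_t^\pm(h,a,\cdot)$. Take $\lambda^\pm$ from Lemma~\ref{lem:step}, and let $\rho^\pm\in[0,1]$ be the density of $\lambda^\pm$ with respect to $\sum_a\lambda_a^\pm$. Define $Q_a'$ by weighting $Q_a$ by $\rho^+(\zeta)$ when the mark is in $E$ and by $\rho^-(\zeta)$ otherwise. Put $Q_a''=Q_a-Q_a'$. In the notation of Lemma~\ref{lem:join}, \eqref{eq:dom} gives
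\[
\sum_bN_b(x)=1-v_t^+(h,x)-v_t^-(h,x)\le Q_a(\zeta\le x)=N_a(x)+G_a(x),
\]
and $\sum_bN_b(\infty)=1$. So Lemma~\ref{lem:join} applies with $e=0$.

By (i), each $X_a$ has distribution $Q_a$, so these branches form a subtree compatible at $h$. Keep only the mark of branch $J$. By (ii), it is a best course of the whole subtree. By (i), the distribution of its outcome, restricted to the event that it lies in $E$, is $\sum_a\rho^+\lambda_a^+=\lambda^+$. On the complement it is $\lambda^-$. This defines $K_t(h)$.

Averaging $K_0(H_0)$ over $H_0$ gives equality throughout \eqref{eq:joint}, and in particular attains $\up(E)$. The construction for $E^c$ attains $\lo(E)$. Mixtures of the two are compatible and attain every value in between. \qed

\paragraph{Proof of Proposition~\ref{prop:witness}}
For a witness $W$, the union bound and \eqref{eq:compatible} give $\Prb(H^*\in E)\le\mu(W)$. By sharpness, $\up(E)\le\mu(W)$.

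For the converse, label histories forward in time, giving every baseline history the label $(-,-\infty)$. At a history labeled $(-,x)$, choose a treatment $a$ and a threshold $z\ge x$. Label its successors under $a$ by $(-,z)$ and all its other successors by $(+,z)$. At a history labeled $(+,x)$, either pass that label to all successors or proceed as if it were $(-,-\infty)$. Put $r_t(h)=v_t^+(h,x)$ if $h$ has label $(+,x)$, and $r_t(h)=1-v_t^-(h,x)$ if it has label $(-,x)$. Let $W=\{r_T=1\}$. This set depends only on $E$, $y$ and the choices made.

Within a response type, call a history \emph{live} if it has label $(+,x)$ and its subtree satisfies $\Omega^+(x)$, or has label $(-,x)$ and its subtree fails $\Omega^-(x)$. If some best course lies in $E$, the baseline history is live. By \eqref{eq:incl}, each live history before time $T$ has a live successor. Live courses belong to $W$. So $W$ is a witness, whatever choices were made.

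Now use $\varepsilon$-optimal choices in \eqref{eq:vminus}, and at labels $(+,x)$ take the option corresponding to the smaller term in \eqref{eq:vplus}. Then $\sum_a\E\{r_{t+1}(H_{t+1})\mid h,a\}\le r_t(h)+\varepsilon$. Iterating,
\[
\mu(W)\le\E\{r_0(H_0)\}+\varepsilon\sum_{t<T}|\cA|^t=\up(E)+\varepsilon\sum_{t<T}|\cA|^t.
\]
Let $\varepsilon\downarrow0$. \qed

\subsection*{Appendix C: Proof of Theorem~\ref{thm:regret}}

Let $F$ be the set of courses that depart from $d$ at some time. Apply Theorem~\ref{thm:event} with the outcome $y(h)-\delta\,\I(h\in F)$. Every response type has exactly one course outside $F$, namely $H_T(d)$. So for the modified outcome, some best course lies in $F$ exactly when $\Delta(d)\ge\delta$, provided $\delta>0$. All best courses lie in $F$ exactly when $\Delta(d)>\delta$, provided $\delta\ge0$. The required maximum and minimum are therefore $\up(F)$ and $1-\up(F^c)$, and both are attained.

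First run the recursion with $E=F$. After a departure from $d$, every course is in $F$, so $v^-=0$ and \eqref{eq:vplus} reduces to the recursion for $S^+$. At a history consistent with $d$, each $b\ne d_t(h)$ thus has $q_t^-(h,b,z)=0$ and $q_t^+(h,b,z)=S_t^+(h,b,z+\delta)$. The terms of \eqref{eq:vminus} with $a\ne d_t(h)$ are nonpositive. They can be dropped, because the term with $a=d_t(h)$ is zero for large $z$. What remains is \eqref{eq:wd} for $w_t^d=1-v_t^-$. Hence $\up(F)=\E\{w_0^d(H_0,-\infty)\}$.

Next run it with $E=F^c$. After a departure, $v^+=0$ and \eqref{eq:vminus} reduces to the recursion for $S^-$. At a history consistent with $d$, each $b\ne d_t(h)$ has $q_t^+(h,b,z)=0$ and $q_t^-(h,b,z)=S_t^-(h,b,z+\delta)$. Since $q_t^-$ is nonincreasing in its threshold, \eqref{eq:vminus}--\eqref{eq:vplus} become \eqref{eq:ell}--\eqref{eq:u} for $\ell_t=v_t^-$ and $u_t=v_t^+$. Hence $1-\up(F^c)=\E\{\ell_0(H_0,-\infty)\}$.

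For the last assertion, backward induction gives $w_t^*\le w_t^d$ for every $d$. Conversely, set $c_{-1}=-\infty$. Moving forward in time, let $(d_t(h),c_t(h))$ be the $\varepsilon$-optimal choice in \eqref{eq:wstar} at $x=c_{t-1}$. The threshold $c_{t-1}$ is determined by $h$, so $d\in\cD$. Taking $z=c_t$ in \eqref{eq:wd} gives, by backward induction,
\[
w_t^d(h,c_{t-1})\le w_t^*(h,c_{t-1})+(T-t)\varepsilon.
\]
Set $t=0$, average over $H_0$, and let $\varepsilon\downarrow0$. \qed

\subsection*{Appendix D: Proof of Theorem~\ref{thm:set}}

A \emph{ladder} is a sequence of functions $c_t(h_t)\in[-\infty,\infty]$, $t=0,\ldots,T$, that is nondecreasing along every course. We pass through the intermediate condition
\begin{equation}
\nu(y\le c_{\tau_d})\le P_d(y\le c_T)\qquad\text{for every }d\in\cD\text{ and every ladder }c.
\label{eq:ladder}
\end{equation}

\paragraph{(a) implies (b) and (c), and each of these implies \eqref{eq:ladder}}
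Given (a), Theorem~\ref{thm:event} yields (b), and the pair $(H^*,H_T(d))$ yields (c). Under a coupling as in (c), with $\tau=\tau_d(H)$, the event $y(H)\le c_\tau(H)$ implies
\[
y(H')\le y(H)\le c_\tau(H)=c_\tau(H')\le c_T(H').
\]
So (c) implies \eqref{eq:ladder}. Now let $E=\{y\le c_{\tau_d}\}$. By Theorem~\ref{thm:event}, $\up(E)$ is attained by a distribution that satisfies (a), and hence \eqref{eq:ladder}. Thus $\up(E)\le P_d(y\le c_T)$, and (b) also implies \eqref{eq:ladder}.

\paragraph{\eqref{eq:ladder} implies (d)}
Let $B$ be a set of courses with treatment sequence $\bar a$. Take $d=\bar a$ and $c_t=-\infty$ for $t<T$. Let $c_T=\infty$ on $B$ and $c_T=-\infty$ elsewhere. Then \eqref{eq:ladder} reads $\nu(B)\le P_{\bar a}(B)$. So $\nu$ has a density $p\le1$ with respect to $\mu$.

Next let $B$ be a set of baseline histories, and let every $c_t$ equal $\infty$ if $H_0\in B$ and $-\infty$ otherwise. This gives $\nu(H_0\in B)\le\Prb(H_0\in B)$. Applying it also to $B^c$ gives equality. Since $\nu(H_0\in B)=\E\{\I(H_0\in B)\,n_0(H_0,\infty)\}$, we obtain $n_0(H_0,\infty)=1$ almost surely.

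Finally, $e_T\ge0$ by definition. Fix $s<T$, a sequence $\bar a$, and a set $B$ of histories at time $s$. Let $d$ follow $\bar a$ and let $c_t=-\infty$, except when $t\ge s$ and $H_s\in B$. In that case, for $t<T$, let $(d_t,c_t)$ be the $\varepsilon$-optimal choice in \eqref{eq:e} at $x=c_{t-1}$, starting from $c_{s-1}=-\infty$. Put $c_T=c_{T-1}$. On $\{H_s\in B\}$, for $s\le t<T$,
\[
e_t(H_t,c_{t-1})+\varepsilon\ge\E_d\{e_{t+1}(H_{t+1},c_t)\mid H_t\}-\sum_{b\ne d_t(H_t)}N_t(H_t,b,c_t),
\]
where $\E_d$ is expectation under $P_d$. The measure $\mu$ is generated by the kernels $P_t$ with counting measure on the treatments. Because $\nu$ has density $p$, it follows that
\begin{align*}
\nu(\tau_d=t,\ y\le c_t)&=\E_d\sum_{b\ne d_t(H_t)}N_t(H_t,b,c_t)\qquad(t<T),\\
\nu(\tau_d=T,\ y\le c_T)&=\E_d\{p(H_T)\I(Y\le c_T)\}.
\end{align*}
The integrands vanish when $t<s$ or $H_s\notin B$. Sum the inequalities over $t$ and take expectations on $\{H_s\in B\}$. The terms in $e_t$ telescope, leaving
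\[
\E_{\bar a}\{\I(H_s\in B)\,e_s(H_s,-\infty)\}+T\varepsilon\ \ge\ P_d(y\le c_T)-\nu(y\le c_{\tau_d})\ \ge\ 0.
\]
Since $\varepsilon$ and $B$ are arbitrary, $e_s(H_s,-\infty)\ge0$ almost surely under $P_{\bar a}$.

\paragraph{(d) implies (a)}
By backward induction in \eqref{eq:e}, $e_t(h,\cdot)$ is nondecreasing and right-continuous, with
\[
e_t(h,-\infty)\le0,\qquad e_t(h,\infty)=1-n_t(h,\infty).
\]
Call every course \emph{good}. Call an earlier history $h$ good if $e_t(h,-\infty)=0$ and every $P_t(\cdot\mid h,a)$ is concentrated on good histories. By (d) and backward induction, almost every history is good under each $P_{\bar a}$. At a good history, $e_t(h,\cdot)$ is the distribution function of a finite measure. Let $\mu_t(\cdot\mid h)$ be the sum, over the remaining treatment sequences, of the g-formula distributions started from $h$.

We construct, measurably in good $h$, a subtree compatible at $h$ together with a real \emph{ceiling} and at most one marked course. They will have these properties:
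\begin{enumerate}
\item[1.] No outcome in the subtree exceeds the ceiling, and a marked course attains it.
\item[2.] For every set $B$ of courses, a mark is present and lies in $B$ with probability $\int_Bp\,d\mu_t(\cdot\mid h)$.
\item[3.] There is no mark and the ceiling is at most $x$ with probability $e_t(h,x)$.
\end{enumerate}
At $t=T$, take the ceiling $y(h)$ and mark the course with probability $p(h)$.

For $t<T$, let $Q_a$ be the construction at time $t+1$ averaged over $P_t(\cdot\mid h,a)$. Let $Q_a'$ and $Q_a''$ be its restrictions to the marked and unmarked cases, and let $\zeta$ be the ceiling. By properties 1--3, the functions $N_a$ and $G_a$ of Lemma~\ref{lem:join} are $N_t(h,a,\cdot)$ and $G_t(h,a,\cdot)$. The hypotheses of that lemma hold for $e=e_t(h,\cdot)$, by \eqref{eq:e} and the formula for $e_t(h,\infty)$. Use the $X_a$ as branches and $Z$ as the new ceiling. By (i), the subtree is compatible at $h$, and branch $a$ is marked exactly when $J=a$. So there is at most one mark. Properties 1, 2 and 3 follow from (ii), (i) and (iii), respectively.

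At baseline $n_0(H_0,\infty)=1$, so a mark is present almost surely. By property 1 it is a best course. By property 2, averaged over $H_0$, its distribution is $\nu$. \qed

\end{document}
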